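# Online Planning with Few Weight Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The offline-to-online (O2O) policy of Cheung, Lyu, Teo and Wang controls $K$ metrics over $\Gamma$ non-stationary periods by passing a newly drawn weight vector to a linear optimization oracle in every period. With $T$ simulated scenarios and fixed $K$, its regret is $\tilde O(T^{-1/2}+\Gamma^{-1/2})$. We determine how many of these weight changes are needed, for independent scenarios and the Euclidean norm. Suppose a policy knows the distributions only up to their order and observes only its own outcomes. With $J\le\Gamma/16-1$ changes, its worst-case regret is then $\Omega(\sqrt{K/(J+1)})$. If the policy also observes past scenarios, $K$ changes suffice for the O2O rate, in every arrival order and without a non-degeneracy assumption. The cost is a factor $K^{5/2}$ in the bound, up to logarithms. With $K-1$ changes the regret need not vanish, and the exponents of $T$ and $\Gamma$ cannot be improved. When simulated scenarios carry their dates, the $K$ changes can be scheduled in advance.

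**Key words:** Online Planning; Offline Simulation; Limited Switches; Bid Prices; Lower Bounds

## 1. Introduction

Many allocation systems are operated through a weight vector, such as a list of bid prices or customer priorities. The planner posts the weights, and a fixed routine makes the decision with the best weighted outcome. Cheung et al. (2020) showed that this interface is enough for a broad class of non-stationary planning problems. Their O2O policy learns a list of weight vectors from simulation and draws one at random in each period.

The resulting weights may change in every period, which is unattractive when prices or priorities have to be announced. Some changes are unavoidable, because the desired outcome may be a mixture of the routine's responses. In a stationary environment, each component of the mixture can be used for one block of time. Under non-stationarity this fails, since different blocks face different scenarios. We therefore ask: **how far can the number of weight changes be reduced while keeping the O2O rate?** The answer depends on two kinds of information that O2O has available but does not use.

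EXAMPLE 1 (TWO CUSTOMERS). A supplier has one unit in each period. Either customer 1 orders, or customer 2 orders, or both do. The supplier knows how many periods there are of each kind, but not their order, and must give each customer half of the contested units.

If unfilled orders are recorded, one change suffices: favor customer 1 until half of the contested periods have passed. If only sales are recorded, a sale to the favored customer may or may not have been contested. We show that $J$ changes then leave an error of order $J^{-1/2}$, however they are timed. ■

The counting rule in this example does not extend directly to the general model. There, every scenario may be new, and aggregate information comes only from a sample. Our **main contributions** are as follows.

- **A lower bound for the information O2O uses.** Without dates in the simulation or observation of scenarios, $J\le\Gamma/16-1$ changes force regret $\Omega(\sqrt{K/(J+1)})$ (Theorem 1). This holds even for policies that adapt to all their past outcomes. Running O2O in blocks matches this dependence on $J$.
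- **A policy with $K$ changes.** If past scenarios are observed, undated simulation and $K$ changes give regret $\tilde O(K^3(T^{-1/2}+\Gamma^{-1/2}))$ for independent scenarios (Theorem 2). Neither the number $K$ nor the exponents of $T$ and $\Gamma$ can be improved (Proposition 2). O2O has $\sqrt K$ in place of $K^3$.
- **A fixed calendar.** Dated simulation gives a calendar with $K$ changes that needs no feedback (Theorem 3). Its guarantee on the expected outcome allows arbitrary correlation across periods.

These bounds are for the Euclidean norm and a 1-Lipschitz objective. For fixed $K$, independent scenarios and $T=\Gamma$, they identify the number of changes needed for worst-case regret $\tilde O(\Gamma^{-1/2})$:

| | Outcomes observed | Scenarios observed |
|---|---|---|
| Undated simulation | $\Gamma$, up to logarithms | exactly $K$ |
| Dated simulation | exactly $K$ | exactly $K$ |

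Section 2 reviews related work. Section 3 gives the model and the main results, Section 4 the calendar, and Section 5 an application. Section 6 concludes, and Appendix A contains the proofs.

**Notation.** The norm $\|\cdot\|$ and the distance $d(\cdot,\cdot)$ are Euclidean. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $\mathbf 1$ for the all-ones vector. The support function of a compact set $F$ is $h_F(x)=\max_{f\in F}\langle x,f\rangle$. Sums of sets are Minkowski sums. The notation $\tilde O$ hides logarithmic factors in $K,T,\Gamma$ and $1/\delta$.

## 2. Literature Review

O2O adapts the dual method of Agrawal and Devanur (2015) to non-stationary inputs. Later work has studied how few samples are needed. Ghuge et al. (2025) and Faw et al. (2026) obtain near-optimal pricing policies for resource allocation from one sample per period, with prices that may change at every request. Zhang et al. (2024) consider finitely many customer types whose total arrival rates are known but whose timing is not. A single price vector can suffice when ties are negligible (Talluri and van Ryzin 1998, Devanur and Hayes 2009). We make no assumption about ties.

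The closest result on limited changes is due to Simchi-Levi et al. (2019). For stationary network revenue management with known demand, they show that the critical number of price changes is the smallest support size of an optimal fluid solution, minus one. They also treat unknown stationary demand. Our Proposition 2(a) is their support argument. Theorem 2 shows that a threshold of this kind survives arbitrary non-stationarity, an unknown order and an arbitrary scenario space. Feedback is also known to affect the cost of switching in adversarial learning (Dekel et al. 2014), with a different benchmark and construction.

With exact information, the geometry behind $K$ changes goes back to the bang-bang theory of Olech (1966). A point in the integral of a set-valued map can be reached by finitely many lexicographically extremal pieces, passing to a face of lower dimension at each switch. That argument needs the exact faces of the remaining attainable set, which a sample does not provide. Indeed, empirical subdifferentials need not converge uniformly, even in two dimensions (Tian and Royset 2025; see also Areces et al. 2026). Our main technical step replaces faces by jumps of an approximate dual minimizer. The local search used for this is a variant of the method of Wolfe (1975).

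Dividing a horizon among several rules also resembles consensus splitting. For $K$ measures and accuracy $\varepsilon$, Alon and Graur (2020) use $O(K\log(1/\varepsilon))$ cuts offline and $O(K\log K/\varepsilon^2)$ cuts online. We use an aggregate forecast and choose the weights adaptively, which makes the count independent of the accuracy.

## 3. Models and Analysis

### 3.1. Problem Description

We use the model of Cheung et al. (2020). There are $\Gamma\ge2$ periods with scenarios $\omega_\gamma\sim\Xi_\gamma$, which are independent except in Section 4. A scenario $\omega$ offers a nonempty compact set $\mathcal F(\omega)\subseteq[0,1]^K$ of outcomes. The oracle is a fixed measurable map
$$v(\theta,\omega)\in\arg\max_{f\in\mathcal F(\omega)}\langle\theta,f\rangle,\qquad\theta\in\mathbb R^K.$$

A *weight policy* posts $\theta_\gamma$ before seeing $\omega_\gamma$ and receives $f_\gamma=v(\theta_\gamma,\omega_\gamma)$. A *change* is an index $\gamma$ with $\theta_{\gamma+1}\ne\theta_\gamma$. Write $\bar f=\Gamma^{-1}\sum_\gamma f_\gamma$.

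Under *outcome feedback*, the policy observes $f_\gamma$ after period $\gamma$. Under *scenario feedback*, it observes $\omega_\gamma$ and may call the oracle on it.

A *dated sample* is a pair $(\gamma,\omega)$ with $\gamma$ uniform and $\omega\sim\Xi_\gamma$. An *undated sample* omits $\gamma$, so its law is $\bar\Xi=\Gamma^{-1}\sum_\gamma\Xi_\gamma$. Samples are independent of each other and of the online scenarios. O2O chooses its weights without feedback, and their law does not depend on the order of the $\Xi_\gamma$.

### 3.2. The Benchmark

Let $\phi$ be concave and $L$-Lipschitz, and let $S$ be closed and convex. The averages attainable in hindsight form the set $A=\Gamma^{-1}\sum_\gamma\operatorname{conv}\mathcal F(\omega_\gamma)$. Assume that $A\cap S\ne\emptyset$ almost surely, and define
$$\mathrm{OPT}=\mathbb E\max_{A\cap S}\phi,\qquad \mathrm{Reg}_1=\mathrm{OPT}-\phi(\bar f),\qquad \mathrm{Reg}_2=d(\bar f,S).$$

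Let $\bar A$ be the compact convex set with support function $\mathbb E h_A=\mathbb E_{\omega\sim\bar\Xi}h_{\mathcal F(\omega)}$. Let $w^*$ be the expectation of a hindsight maximizer. By convexity and Jensen's inequality,
$$w^*\in\bar A\cap S,\qquad \phi(w^*)\ge\mathrm{OPT}.\tag{1}$$
This does not require independence. Our upper bounds use feasibility only through (1), so their constraint guarantees hold whenever $\bar A\cap S\ne\emptyset$.

Our lower bounds use *target instances*. In these, a known point $w$ always lies in $A$, the objective is $\phi=-L\|\cdot-w\|$, and $S=\{w\}$. Hence $\mathrm{Reg}_1=L\,\mathrm{Reg}_2=L\|\bar f-w\|$. Dropping the constraint leaves $\mathrm{Reg}_1$ unchanged.

### 3.3. Planning with Outcome Feedback

THEOREM 1. *Let $K\ge1$, $J\ge0$ and $\Gamma\ge16(J+1)$. There is a target instance given by a multiset of $\Gamma$ deterministic scenarios with the following property. Consider any randomized weight policy that knows the multiset but not its order, has outcome feedback, and makes at most $J$ changes. For some fixed order,*
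$$\mathbb E[\mathrm{Reg}_2]\ge\frac1{1000}\sqrt{\frac K{J+1}}.$$

The proof divides Example 1 into more blocks than the policy has changes. Within a block of constant weight, a scenario that offered a choice cannot be distinguished from one that forced the same outcome.

The dependence on $J$ is tight. Divide the horizon into $J+1$ nearly equal blocks and make one O2O draw per block. Conditional on the list and the scenarios, $\bar f$ has the same mean as under O2O, and its total variance is at most $2K/(J+1)$. Both regrets are convex in $\bar f$. Blocking therefore adds at most $\sqrt{2K/(J+1)}$ to $\mathbb E[\mathrm{Reg}_2]$, and at most $L$ times this to $\mathbb E[\mathrm{Reg}_1]$.

### 3.4. Planning with Scenario Feedback

We first solve a deterministic problem with horizon $n\ge2$ and target $0$. Compact sets $F_1,\dots,F_n$ in the unit ball arrive in sequence, with support functions $h_t$ and oracle responses $v_t(\theta)$. Put
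$$a(\theta)=\frac1n\sum_{t=1}^nv_t(\theta),\qquad \kappa=n^{-2K-4},\qquad \mathcal N_n=\frac{\kappa}{K}\mathbb Z^K\cap[-1,1]^K.$$
Every $y$ in the unit ball has a nearest grid point $[y]$ within distance $\kappa$. Also $\log|\mathcal N_n|\le K\log(3Kn^{2K+4})\le8K^2\log n$.

PROPOSITION 1. *Let $\varepsilon\ge2/n$ be given. Suppose that $d(0,n^{-1}\sum_t\operatorname{conv}F_t)\le\varepsilon$, and that the planner has a forecast $\hat a$ with $\|\hat a-a\|\le\varepsilon$ on $\mathcal N_n$. A deterministic weight policy with scenario feedback and at most $K$ changes achieves*
$$\|\bar f\|\le500K^{3/2}\varepsilon.$$
*It makes polynomially many calls, in $K$ and $n$, to the forecast and the oracle.*

**Algorithm.** Set
$$\beta=208\sqrt K\,\varepsilon,\qquad \ell_j=n^{-2j-2},\qquad s_j=\varepsilon\ell_j\qquad(0\le j\le K).$$
We may assume $K\beta\le1$, since otherwise any constant weight meets the bound. After period $t$, the planner can evaluate
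$$\hat G_t(y)=\hat a([y])+\frac1n\sum_{i\le t}\bigl(f_i-v_i([y])\bigr).$$
This predicts the final average if $[y]$ is posted from now on.

The policy maintains a search point $y$, a subspace $V$ of search directions, and a small shift $q$ of the target. The following routine uses their current values.

> **Algorithm 1.** $\mathrm{Probe}(s,e)$, with $p(x)=P_V(\hat G_t(x)-q)$.
>
> 1. Set $c=p(y)$.
> 2. While $\|c\|>e$:
>    - Put $u=-c/\|c\|$.
>    - If $\langle p(y+su),u\rangle\le-e/2$, replace $y$ by $y+su$ and return *move*.
>    - Otherwise replace $c$ by the shortest vector on the segment from $c$ to $p(y+su)$.
> 3. Return *stop* and the vector $c$.

The search point may move in every period. The posted weight changes only when the search point moves far within one period.

> **Algorithm 2.** Start with $j=0$, $z_0=y=q=0$ and $V=\mathbb R^K$. For $t=1,\dots,n$:
>
> 1. Post $[z_j]$, then observe the scenario. Set $y^-=y$.
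> 2. Repeat $\mathrm{Probe}(s_j,6\varepsilon)$ until it stops or $\|y-y^-\|\ge\ell_j$.
> 3. If $\|y-y^-\|\ge\ell_j$, perform a *jump*:
>    - Set $y^+=y$ and $u_j=(y^+-y^-)/\|y^+-y^-\|$.
>    - Reset $y=(y^-+y^+)/2$. Repeat $\mathrm{Probe}(s_{j+1},\beta)$ until it stops with a vector $c$.
>    - Replace $V$ by $V\cap u_j^\perp$, and then $q$ by $q+P_Vc$.
>    - Set $z_{j+1}=y$ and increase $j$ by one.

Each jump removes one dimension from $V$, and no move is possible once $V=\{0\}$. There are therefore at most $K$ changes.

To see why the policy works, note that $\hat G_t$ approximates the subgradients of a convex dual function. One period changes the slopes of this function by at most $2/n$. A jump thus reveals a segment along which the function is nearly flat. All later weights stay near the middle of that segment, and this bounds the final error in direction $u_j$. The direction never needs attention again. Appendix A.2 gives the proof.

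**Main Results.** Given undated samples $\omega^1,\dots,\omega^T$ and $\delta\in(0,1)$, let
$$\hat a(\theta)=\frac1T\sum_iv(\theta,\omega^i),\qquad \hat A=\frac1T\sum_i\operatorname{conv}\mathcal F(\omega^i),$$
$$\eta=\sqrt{8K^2\log\Gamma+\log(4K/\delta)}\,\bigl(T^{-1/2}+\Gamma^{-1/2}\bigr).$$
Select a target offline by solving the convex program
$$w\in\arg\max\bigl\{\phi(x):x\in S\cap[0,1]^K,\ d(x,\hat A)\le2\sqrt K\eta\bigr\}.\tag{2}$$
Then run Algorithm 2 on the sets $(\mathcal F(\omega_\gamma)-w)/\sqrt K$, with forecast $(\hat a-w)/\sqrt K$ and $\varepsilon=4\eta$.

An inaccurate sample may make (2) infeasible, or cause the search to violate the distance or iteration bounds of Appendix A.2. In that case the policy makes no further changes.

THEOREM 2. *Suppose the scenarios are independent. With $T$ undated samples and scenario feedback, this policy makes at most $K$ changes. With probability at least $1-\delta$,*
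$$\mathrm{Reg}_1\le2000LK^2\eta,\qquad \mathrm{Reg}_2\le2000K^2\eta=\tilde O\bigl(K^3(T^{-1/2}+\Gamma^{-1/2})\bigr).$$
*These bounds hold simultaneously for all reorderings of the realized scenarios. After solving (2), the policy uses polynomially many oracle calls in $K$, $T$ and $\Gamma$.*

Two standard constructions show that the number of changes and the rate are best possible.

PROPOSITION 2. *(a) There is a target instance with one known scenario on which every weight policy with at most $K-1$ changes has $\mathrm{Reg}_2\ge(K+1)^{-3/2}$.*

*(b) Consider any non-anticipatory policy that learns about the distributions only from the online scenarios and from $T\ge1$ simulation calls, at dates of its choice. On some target instance with independent scenarios,*
$$\mathbb E[\mathrm{Reg}_2]\ge\frac1{42}\sqrt{\frac{K}{\min\{T,\Gamma\}}}.$$

## 4. Extension: Fixed Calendars and Correlated Distributions

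Dates allow the planner to run Algorithm 2 entirely in simulation. Take $T\ge2$ dated samples and put
$$\eta'=\sqrt{\bigl(8K^2\log T+\log(4K\Gamma^2/\delta)\bigr)/T}.$$
Solve (2) with $\eta'$ in place of $\eta$, choosing any $w$ if it is infeasible. Let $\hat w$ be the projection of $w$ onto $\hat A$.

Sort the samples by date. Run Algorithm 2 on the sets $(\mathcal F(\omega^i)-\hat w)/\sqrt K$, with $n=T$, $\varepsilon=2/T$ and the exact forecast for this list. Let $\theta_\gamma$ be the weight used on the first sample dated $\gamma$ or later, or the last weight if there is no such sample.

THEOREM 3. *This calendar has at most $K$ changes. With probability at least $1-\delta$ over the simulation, the following holds for every joint law of the scenarios with marginals $\Xi_\gamma$. The expected outcome $\mu=\mathbb E[\bar f\mid\text{simulation}]$ satisfies*
$$\mathrm{OPT}-\phi(\mu)\le L\xi,\qquad d(\mu,S)\le\xi,$$
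*where*
$$\xi=5K^{3/2}\eta'+\frac{1000K^2}T+\frac{K^{3/2}}\Gamma=\tilde O\Bigl(\frac{K^{5/2}}{\sqrt T}+\frac{K^{3/2}}\Gamma\Bigr).$$
*If the scenarios are independent, then with probability at least $1-2\delta$ we have $\mathrm{Reg}_1\le L\xi'$ and $\mathrm{Reg}_2\le\xi'$, where $\xi'=\xi+\sqrt{K\log(2K/\delta)/\Gamma}$.*

The quantity $\mathrm{OPT}-\phi(\mu)$ is the regret that Cheung et al. (2020) use for correlated scenarios.

## 5. Application in Capacity Pooling

Consider $K$ customers who share one unit of capacity per period, as in Zhong et al. (2018). A demand vector $D$ offers the allocations
$$\mathcal F(D)=\Bigl\{x:0\le x\le D,\ \sum_kx_k=\min\Bigl(1,\sum_kD_k\Bigr)\Bigr\}.$$
Serving customers in decreasing order of weight, with ties broken by index, is an oracle. A weight policy is thus a sequence of priority lists. Let $S$ specify a minimum average allocation for each customer, and suppose these targets are feasible in expectation.

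Assume that demand is independent across periods. By Theorems 2 and 3, $K$ revisions of the list give shortfall $\tilde O(T^{-1/2}+\Gamma^{-1/2})$ for fixed $K$. This requires either a record of all demand, including lost sales, or a dated simulation.

If neither is available, Theorem 1 applies already with two customers. Take the single metric to be the allocation to customer 1. The scenarios in the proof are then those of Example 1, and missing the target in either direction leaves one customer short. The worst-case expected shortfall is at least $1/(1000\sqrt{J+1})$ whenever $\Gamma\ge16(J+1)$.

## 6. Concluding Remarks

For fixed $K$, the worst-case O2O rate cannot be improved beyond logarithms. Its frequent weight changes are also necessary for the information it uses. Either dates or scenario feedback reduces the required number of changes to exactly $K$.

Our policies, like O2O, meet the constraints only approximately. The constants and running time of Algorithm 2 have not been optimized. The main open question is whether $K$ changes are compatible with the factor $\sqrt K$ of O2O, in place of the factor $K^3$ in Theorem 2.

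## Appendix A. Proofs

The lower bounds use the following fact. If $X$ is a sum of $z$ independent fair bits, then
$$\mathbb E|X-x|\ge\sqrt{z/12}\qquad\text{for every }x\in\mathbb R.\tag{3}$$
By symmetry, the left side is smallest at $x=z/2$. For $W=2X-z$ we have $\mathbb EW^2=z$ and $\mathbb EW^4\le3z^2$. Hölder's inequality then gives $\mathbb E|W|\ge\sqrt{z/3}$.

### A.1. Proof of Theorem 1

**The instance.** A *flexible* scenario offers $\{\mathbf 0,\mathbf 1\}$. A *fixed* scenario offers only $\mathbf 0$ or only $\mathbf 1$. We identify these outcomes with bits.

Let $N=8(J+1)$ and $b=\lfloor\Gamma/(2N)\rfloor\ge\Gamma/(4N)$. The horizon begins with $N$ blocks of length $b$, each repeating one scenario. Choose $N/2$ of these blocks uniformly to be flexible, and give the others independent fair bits. Append $N/2$ fixed blocks with the complementary bits. Fill the remaining periods with fixed zeros.

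Every resulting sequence has $Nb/2$ flexible scenarios and $Nb/2$ fixed ones, so the multiset is always the same. Let $Y$ be the number of flexible periods with outcome 1, divided by $b$. The target $w=\frac{3Nb}{4\Gamma}\mathbf 1$ is attainable, and
$$\|\bar f-w\|=\sqrt K\,\frac b\Gamma\,|Y-N/4|.\tag{4}$$

Fix the policy's internal randomness, including any undated samples. It is independent of the order. From now on, consider only the first $N$ blocks.

**What the policy can learn.** Call a block *cut* if the weight changes inside it. Fewer than $N/8$ blocks are cut. For each block, let $\sigma$ be the response of a flexible scenario to the block's first weight. Call an uncut block *ambiguous* if its outcome equals $\sigma$. Every uncut flexible block is ambiguous.

Let $\mathcal H$ record all weights and outcomes in these $N$ blocks, together with the scenarios of the cut blocks. It determines the numbers $r$ and $r'$ of flexible and fixed ambiguous blocks. They satisfy $3N/8\le r\le N/2$ and $r'\le N/2$.

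The policy is now deterministic. An assignment of scenarios therefore produces the recorded weights and outcomes exactly when each scenario gives the recorded response to its recorded weights. Hence the assignments consistent with $\mathcal H$ correspond bijectively to the choices of $r$ flexible blocks among the ambiguous ones. They all have the same prior probability, so this choice is uniform given $\mathcal H$.

Given the flexible set, each fixed block's bit is independent of the earlier blocks, which determine its $\sigma$. The number of fixed blocks whose bit equals $\sigma$ is thus binomial with parameters $N/2$ and $1/2$. With probability at least $1/2$ it is at least $N/4$, and then $r'\ge N/8$.

**The remaining error.** Condition on a record $\mathcal H$ with $r'\ge N/8$. Let $m_0$ and $m_1$ count the ambiguous blocks with $\sigma=0$ and $\sigma=1$.

If $m_1<N/16$, then $Y\le N/16+N/8$. If $m_0<N/16$, then $Y\ge N/2-N/8-N/16$. In either case $|Y-N/4|\ge N/16$.

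Otherwise, form $m=\min(m_0,m_1)\ge N/16$ disjoint pairs of ambiguous blocks with opposite values of $\sigma$. Let $Z$ count the pairs that contain exactly one flexible block. Since $3/4\le r/r'\le4$,
$$\mathbb E[Z\mid\mathcal H]\ge\frac{2mrr'}{(r+r')^2}\ge\frac{8m}{25}.$$
Condition further on the number of flexible blocks in each pair and on all unpaired blocks. Then $Y$ is a constant plus $Z$ independent fair bits. By (3) and $\sqrt Z\ge Z/\sqrt m$,
$$\mathbb E\bigl[|Y-N/4|\bigm|\mathcal H\bigr]\ge\frac8{25}\sqrt{\frac m{12}}\ge\frac{\sqrt N}{44}.$$

In all cases, then, the conditional expectation is at least $\sqrt N/44$ when $r'\ge N/8$. This gives $\mathbb E|Y-N/4|\ge\sqrt N/88$. By (4),
$$\mathbb E\|\bar f-w\|\ge\frac{\sqrt K}{352\sqrt N}\ge\frac1{1000}\sqrt{\frac K{J+1}}.$$
Averaging over the policy's randomness and choosing a worst order completes the proof. ■

### A.2. Proof of Proposition 1

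**Step 1: The dual function.** For $x\in\mathbb R^K$ and $y$ in the unit ball, define
$$g_t(x)=\frac1n\Bigl[\sum_{i\le t}\langle x,f_i\rangle+\sum_{i>t}h_i(x)\Bigr],\qquad G_t(y)=\frac1n\Bigl[\sum_{i\le t}f_i+\sum_{i>t}v_i([y])\Bigr].$$
The functions $g_t$ are convex and non-increasing in $t$, and $g_n(x)=\langle x,\bar f\rangle$. The difference $g_{t-1}-g_t$ is Lipschitz with constant $2/n\le\varepsilon$. Also $\hat G_t(y)-G_t(y)=\hat a([y])-a([y])$, which has norm at most $\varepsilon$.

Since $F_i$ lies in the unit ball, $h_i(x)\le h_i([y])+\|x-[y]\|$. It follows that
$$0\le h_i(x)-\langle x,v_i([y])\rangle\le2\|x-y\|+2\kappa.\tag{5}$$
Summing over the remaining periods gives
$$0\le g_t(x)-\langle x,G_t(y)\rangle\le2\|x-y\|+2\kappa.\tag{6}$$

Each jump changes $q$ by at most $\beta$, so $\|q\|\le K\beta\le1$ throughout. Every call to Probe has $e\ge6\varepsilon$ and $\kappa\le\varepsilon s/4$.

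**Step 2: One probe.** Write $\psi=g_t-\langle q,\cdot\rangle$. Assume that the queried points lie in the unit ball. Step 4 verifies this, by induction along the run.

If Probe moves from $y$ to $y+su$, then (6) gives
$$\psi(y+su)-\psi(y)\le s\langle u,G_t(y+su)-q\rangle+2\kappa\le s\Bigl(-\frac e2+\frac{3\varepsilon}2\Bigr)\le-\frac{se}4.\tag{7}$$

If it stops, then $\|c\|\le e$, and $c$ is a convex combination of vectors $p(x)$ with $\|x-y\|\le s$. For each such $x$ and each $\zeta\in V$, (6) gives
$$\psi(y+\zeta)\ge\langle y+\zeta,G_t(x)-q\rangle\ge\psi(y)-3s+\langle p(x),\zeta\rangle-\varepsilon\|\zeta\|.$$
Taking the convex combination yields
$$\psi(y+\zeta)\ge\psi(y)+\langle c,\zeta\rangle-\varepsilon\|\zeta\|-3s\qquad(\zeta\in V).\tag{8}$$

Probe ends after $O(1+e^{-2})$ iterations. Indeed, all the vectors $p(x)$ and $c$ have norm at most 3. An update using $p=p(y+su)$ has $\langle p,c\rangle\le\|c\|^2/2$, so for $\lambda\in[0,1]$,
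$$\|c+\lambda(p-c)\|^2\le(1-\lambda)\|c\|^2+36\lambda^2.$$
Taking $\lambda=\|c\|^2/72$ shows that $\|c\|^2$ falls by at least $\|c\|^4/144$. Hence $\|c\|^{-2}$ rises by at least $1/144$.

**Step 3: One period.** We claim that at the end of period $t$, with the current $y,q,V,j$ and $\psi=g_t-\langle q,\cdot\rangle$,
$$\psi(y+\zeta)\ge\psi(y)-7\varepsilon\|\zeta\|-3s_j\qquad(\zeta\in V).\tag{9}$$
For $t=0$, this holds because the attainable set is within $\varepsilon$ of $0$. In a period without a jump, it follows from (8) with $\|c\|\le6\varepsilon$. After a jump it also follows from (8), because the update of $q$ cancels $\langle c,\zeta\rangle$ on the new subspace.

It remains to check that the loops terminate. Consider a period $t$ that begins with index $j$, shift $q_j$ and subspace $V_j$. Write $\ell=\ell_j$ and $\psi=g_t-\langle q_j,\cdot\rangle$. By (9) at time $t-1$ and the Lipschitz bound on $g_{t-1}-g_t$,
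$$\psi(y^-+\zeta)\ge\psi(y^-)-8\varepsilon\|\zeta\|-3\varepsilon\ell\qquad(\zeta\in V_j).\tag{10}$$
The first loop stays within $\ell+s_j\le2\ell$ of $y^-$. By (7) and (10), it makes at most $13/\varepsilon$ moves.

Suppose a jump occurs, and let $m=(y^-+y^+)/2$. Then $\ell\le\|y^+-y^-\|\le2\ell$. By (7) and convexity, both $\psi(y^+)$ and $\psi(m)$ are at most $\psi(y^-)$. After the second loop has made moves of total length $\Delta$, (7) and (10) imply
$$\frac{\beta\Delta}4\le\psi(y^-)-\psi(y)\le8\varepsilon(\ell+\Delta)+3\varepsilon\ell.$$
Since $\beta/4-8\varepsilon\ge44\sqrt K\varepsilon$, we get $\Delta\le\ell/(4\sqrt K)$. This loop therefore makes at most $n^2/\varepsilon$ moves. Its endpoint satisfies
$$\|z_{j+1}-m\|\le\frac\ell{4\sqrt K},\qquad \psi(y^\pm)\le\psi(z_{j+1})+13\varepsilon\ell.\tag{11}$$
Each evaluation of $\hat G_t$ needs one forecast call and at most $n$ oracle calls. As $\varepsilon\ge2/n$, the total number of calls is polynomial.

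**Step 4: Later weights stay close.** By Step 3, every point visited or queried in a period that begins with index $j$ is within $2\ell_j$ of that period's $y^-$. All such points are therefore within $2n\ell_0\le1$ of the origin, as Step 2 required.

In the same way, all search points after the jump from $j$ to $j+1$ are within $2n\ell_{j+1}\le\varepsilon\ell_j$ of $z_{j+1}$. Suppose that jump occurs in period $t$. Applying (5) to every later posted weight gives
$$g_t(z_{j+1})-g_n(z_{j+1})\le2\varepsilon\ell_j+2\kappa\le3\varepsilon\ell_j.\tag{12}$$

**Step 5: Each jump controls one direction.** Recall that $g_n=\langle\cdot,\bar f\rangle$ and $g_n(y^\pm)\le g_t(y^\pm)$. Combining these facts with (11) and (12),
$$\langle\bar f-q_j,\,y^\pm-z_{j+1}\rangle\le16\varepsilon\ell_j.$$
We have $y^\pm-z_{j+1}=\pm\frac12\|y^+-y^-\|u_j+(m-z_{j+1})$. Using both signs, together with (11) and $\|y^+-y^-\|\ge\ell_j$, we obtain
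$$|\langle\bar f-q_j,u_j\rangle|\le32\varepsilon+\frac{\|\bar f-q_j\|}{2\sqrt K}.\tag{13}$$

Let $q$ and $V$ now denote their final values, and put $R=\|\bar f-q\|$. The vectors $u_j$ form an orthonormal basis of $V^\perp$. The difference $q-q_j$ has norm at most $K\beta$. It lies in $V_{j+1}$, so it is orthogonal to $u_j$. Hence (13) gives
$$|\langle\bar f-q,u_j\rangle|\le32\varepsilon+\frac{R+K\beta}{2\sqrt K}.$$

At time $n$, the function in (9) is linear with gradient $\bar f-q$. Letting $\|\zeta\|\to\infty$ in (9) shows that $\|P_V(\bar f-q)\|\le7\varepsilon$. Combining the components,
$$R\le7\varepsilon+32\sqrt K\varepsilon+\tfrac12(R+K\beta).$$
Therefore
$$\|\bar f\|\le R+K\beta\le78\sqrt K\varepsilon+2K\beta\le500K^{3/2}\varepsilon.\qquad\blacksquare$$

### A.3. Proof of Theorem 2

In the original coordinates, let $a(\theta)=\Gamma^{-1}\sum_\gamma v(\theta,\omega_\gamma)$ and $\bar a(\theta)=\mathbb E_{\bar\Xi}v(\theta,\omega)$. Both $a(\theta)$ and $\hat a(\theta)$ are averages of independent vectors in $[0,1]^K$, and both have mean $\bar a(\theta)$.

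Apply Hoeffding's inequality to each coordinate and each $\theta\in\mathcal N_\Gamma$. With probability at least $1-\delta$, the maps $a$, $\hat a$ and $\bar a$ are pairwise within $\sqrt K\eta$ on the whole grid. This event is unaffected by reordering the scenarios. Assume that it holds.

For every unit vector $x$, optimality of $v([x],\omega)$ at $[x]$ gives
$$0\le h_{\mathcal F(\omega)}(x)-\langle x,v([x],\omega)\rangle\le\sqrt K\kappa.$$
The support functions of $A$, $\hat A$ and $\bar A$ thus differ by at most $\sqrt K(\eta+\kappa)\le2\sqrt K\eta$ on the unit sphere. The same bound holds for their pairwise Hausdorff distances.

By (1), the point $w^*$ is feasible in (2). Consequently $w\in S$, $\phi(w)\ge\mathrm{OPT}$ and $d(w,A)\le4\sqrt K\eta$. The shifted and scaled instance satisfies the assumptions of Proposition 1 with $\varepsilon=4\eta\ge2/\Gamma$. Hence $\|\bar f-w\|\le2000K^2\eta$, which gives both regret bounds. Each forecast evaluation uses $T$ oracle calls. ■

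### A.4. Proof of Proposition 2

(a) Let every scenario offer $\{\mathbf 0,e_1,\dots,e_K\}$, and take $w=\mathbf 1/(K+1)$. A policy with at most $K-1$ changes uses at most $K$ weights, so some vertex never occurs. If $e_k$ is missing, coordinate $k$ has error $1/(K+1)$. If $\mathbf 0$ is missing, the coordinate sum has error $1/(K+1)$. In either case $\|\bar f-w\|\ge(K+1)^{-3/2}$.

(b) Use the scenarios of Appendix A.1, and let $M=\lfloor\Gamma/2\rfloor\ge\Gamma/3$. The first $M$ periods are flexible, the next $M$ have fixed bits, and any remaining period is a fixed zero. The target $w=(M/\Gamma)\mathbf 1$ is always attainable in hindsight. All choices are made by the end of period $M$.

First let the fixed bits be independent and fair. By (3), the expected error is at least
$$\frac{\sqrt K}{\Gamma}\sqrt{\frac M{12}}\ge\frac16\sqrt{\frac K\Gamma}.$$
This proves the claim when $2T>M$, because then $\Gamma\le6\min\{T,\Gamma\}$.

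If $2T\le M$, form $2T$ blocks of length $\lfloor M/(2T)\rfloor\ge\Gamma/(12T)$ among the fixed periods, and set the rest to zero. Draw one fair bit per block in advance, so that every $\Xi_\gamma$ is a point mass. By the end of period $M$, the policy has learned at most $T$ of these bits. The others remain independent and fair. By (3), the expected error is at least
$$\frac{\sqrt K}{12T}\sqrt{\frac T{12}}\ge\frac1{42}\sqrt{\frac KT}.$$
Some choice of the bits gives at least this error. ■

### A.5. Proof of Theorem 3

The calendar follows the weights of the simulated run in order, so it has at most $K$ changes.

By Hoeffding's inequality and a union bound, two statements hold together with probability at least $1-\delta$. First, each date carries at most a fraction $1/\Gamma+\eta'$ of the samples. Second, for every interval $I$ of dates and every $\theta\in\mathcal N_T$,
$$\Bigl\|\frac1T\sum_{i:\gamma^i\in I}v(\theta,\omega^i)-\frac1\Gamma\sum_{\gamma\in I}\mathbb E\,v(\theta,\omega_\gamma)\Bigr\|\le\sqrt K\eta'.\tag{14}$$

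Take $I$ to be the whole horizon. The argument of Appendix A.3 shows that $\hat A$ and $\bar A$ are within Hausdorff distance $2\sqrt K\eta'$. By (1) and (2), we have $w\in S$, $\phi(w)\ge\mathrm{OPT}$ and $\|w-\hat w\|\le2\sqrt K\eta'$.

We pass from $\hat w$ to $\mu$ in three steps.

1. By Proposition 1, the average outcome of the simulated run is within $1000K^2/T$ of $\hat w$.
2. The run and the calendar give a sample different weights only if a change occurs among the samples of its date. There are at most $K$ such dates. Using the calendar weights therefore moves the sample average by at most $K^{3/2}(1/\Gamma+\eta')$.
3. The calendar is constant on at most $K+1$ intervals. By (14), its sample average is within $(K+1)\sqrt K\eta'$ of $\mu$.

Adding these errors gives $\|\mu-w\|\le\xi$. Only the marginals of the online scenarios were used, so the first claim follows.

For independent scenarios, condition on the simulation and apply Hoeffding's inequality to the fixed calendar. With probability at least $1-\delta$, we have $\|\bar f-\mu\|\le\sqrt{K\log(2K/\delta)/\Gamma}$. This proves the second claim. ■
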